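\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb}
\newcommand{\E}{\mathrm{E}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\pf}[1]{\medskip\noindent{\bf #1}\ }
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{ass}{Assumption}
\newtheorem{prop}{Proposition}
\allowdisplaybreaks

\begin{document}

\begin{center}
{\bf\large Real-Time Forecasting and Variable Selection with a Very Large Number of Unstable Predictors: A Coordinatewise Filtering Approach}\\[2mm]
Claude. Autonomous unpublished manuscript
\end{center}

\begin{abstract}
This paper determines how well an ultrahigh-dimensional regression can be forecast when its coefficients change at unknown and arbitrarily close dates. The first result is a real-time oracle inequality. If $s$ of the $p$ predictors are ever relevant and the coefficients undergo $N$ individual changes in $T$ periods, then $p$ coupled scalar filters achieve a cumulative truncated squared forecast error of order $s\log p+N\log T$. This rate is minimax optimal when $s$ grows as a power of $T$. The result needs neither stationarity nor mixing, admits pervasive factors, and depends on the signal-to-noise ratio only through its logarithm. The second result concerns the single forecast made at the end of the sample. For serially independent Gaussian regressors and every calendar of at most $\sqrt p$ changes, the minimax risk is of order $\log p$ times the sum of the reciprocal ages of the changes, capped at one. One polynomial-time estimator attains it without knowing the calendar. Both results yield variable selection guarantees. The method also answers a question of Gaillard and Wintenberger (2018) on sparse regret for arbitrary strongly convex losses.
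\end{abstract}

\section{Introduction}

Macroeconomic and financial forecasters face two difficulties at once: there are more candidate predictors than observations, and predictive relations do not stay fixed. Uematsu and Tanaka (2017) addressed the first by folded-concave penalized regression. They proved an oracle inequality and the oracle property for time series, and used the method to forecast U.S.\ GDP and to uncover a hidden portfolio. The second difficulty appears in both applications. Their forecast evaluation is split at 2008 because of parameter instability, and their fund manager is not allowed to rebalance. Moreover, their inequality bounds an in-sample loss, whereas their stated goal is a future value of the response.

Existing theory does not say how accurately one can forecast when both difficulties are present. High-dimensional change point methods (Rinaldo et al., 2021; Xu et al., 2024; Cho et al., 2024) are retrospective and need separated breaks. With $s$ coefficients of the size of the noise, their conditions call for about $s\log p$ observations between breaks, even if each break moves one coefficient. Dynamic model averaging (Raftery et al., 2010; Koop and Korobilis, 2012) works in real time, but runs one filter for each of $2^p$ models. Efficient online methods with fast rates either keep the sparse coefficient vector fixed (Gaillard and Wintenberger, 2018) or let it move at a cost polynomial in $p$ (Baby and Wang, 2021; Zhang et al., 2025).

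In this paper, we show that one scalar filter per predictor is enough. The filters interact only through the forecast residuals and a common scale. Let $\sigma^2$ be the noise variance, and truncate squared errors at $\sigma^2$.

Our first result treats the whole sequence of forecasts. For coefficients of size at most polynomial in $T$, the cumulative error is at most of order
\begin{align}
\sigma^2(s\log p+N\log T). \label{rate1}
\end{align}
Thus the search for a predictor is paid for once, and each later change costs $\log T$ observations, however large the current model is. The regressors may be serially dependent in an arbitrary way, provided that their conditional moments are bounded and their innovations are nondegenerate.

Our second result treats the forecast of $y_{T+1}$, which an average over dates does not control. Suppose that $n_t$ coefficients change at date $t$, the initial nonzero coefficients being counted at date one. For serially independent Gaussian regressors, the minimax risk is of order
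\begin{align}
\sigma^2\min\left\{1,\ \log p\sum_{t=1}^{T+1}\frac{n_t}{T+2-t}\right\}. \label{rate2}
\end{align}
This holds for each calendar $(n_t)$ separately, and the estimator does not need the calendar. Without breaks, (\ref{rate2}) is the familiar $\sigma^2s\log p/T$. In general, it gives a high-dimensional answer to the question of how much pre-break data are worth, studied in fixed dimension by Pesaran and Timmermann (2007). To our knowledge, neither rate has been obtained before for these forecasting problems by a polynomial-time method.

Section 2 introduces the model and the filter. Section 3 states the results, Section 4 applies them to two examples, and Section 5 concludes. Proofs and further discussion of earlier work are in the Appendix.

\section{Regression Model}

We consider
\begin{align}
y_t=x_t^\top\beta_t+u_t,\qquad t=1,\dots,T, \label{model}
\end{align}
with $x_t\in\mathbb R^p$, $p\ge2$ and $T\ge3$. The pair $(x_t,u_t)$ is adapted to a filtration $(\mathcal F_t)$, where $\mathcal F_t=\mathcal F_0$ for $t\le0$. The vector $\beta_t$ is $\mathcal F_{t-3}$-measurable. It may therefore be deterministic, or react to the data with a short delay. The forecast of $y_t$ is $x_t^\top\hat\beta_t$, where $\hat\beta_t$ uses only observations dated before $t$. The letters $C$ and $c$ denote positive absolute constants, whose values may vary.

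The filter has three inputs: a bound $\sigma$ on the noise level, a nondegeneracy constant $\kappa\in(0,1]$ for the regressors, and a coefficient range $M\ge\sigma$. Set
\[
\eta=c_0\kappa,\qquad \nu=\eta/200,\qquad \rho_0=50\sigma,
\]
where $c_0\in(0,1]$ is a small absolute constant fixed in (\ref{c0}) below. Dates are grouped in threes, and {\it round} $k$ consists of $3k-2$, $3k-1$ and $3k$.

Every coefficient receives the same prior $\Pi$ on scalar paths $(w_1,w_2,\dots)$. With probability $1-1/(pT)$, the path is identically zero. Otherwise it starts at $w_0=0$, and in each round it is redrawn from $N(0,M^2)$ with probability $1/T$ and is left unchanged with the remaining probability. This prior is only a device, and (\ref{model}) need not follow it.

Given functions $\ell_{ij}$ from rounds $i<k$, let $\pi_{kj}$ be the law of $w_k$ under the probability measure proportional to $\exp\{\sum_{i<k}\ell_{ij}(w_i)\}\,\Pi(dw)$. Round $k$ has two steps.

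\medskip
{\it Step 1 (forecast).} For each $j$, compute an approximate median $m_j$, meaning that $\pi_{kj}(w\le m_j)\ge1/3$ and $\pi_{kj}(w\ge m_j)\ge1/3$. Define
\[
V_j(R)=\int\min\{1,(w-m_j)^2/R^2\}\,\pi_{kj}(dw).
\]
Let $\rho$ be the smallest of $\rho_0,2\rho_0,4\rho_0,\dots$ with $\sum_jV_j(\rho/\eta)\le\nu/4$. Let $\hat\beta_j$ be the mean of $\pi_{kj}$ conditional on $|w-m_j|\le\rho/\eta$. Use $\hat\beta_t=(\hat\beta_1,\dots,\hat\beta_p)^\top$ at all three dates of the round.

\medskip
{\it Step 2 (update).} Let $r\in\mathbb R^3$ collect the residuals $y_t-x_t^\top\hat\beta_t$ of the round, and let $x_{(j)}\in\mathbb R^3$ collect the values of regressor $j$. Put
\[
\tau=\max(\rho,\|r\|_2),\qquad h=\eta/\tau,\qquad \gamma_j=\nu\,x_{(j)}^\top r/\tau^2,
\]
\begin{align}
\ell_{kj}(w)=\gamma_j(w-\hat\beta_j)-(\gamma_j^2+h^2)(w-\hat\beta_j)^2. \label{ell}
\end{align}

Because (\ref{ell}) is quadratic, $\pi_{kj}$ is a mixture of an atom at zero and at most $k$ normal laws. Up to logarithmic factors, a complete run takes $O(pT^2)$ arithmetic operations and evaluations of elementary functions and the normal distribution function; see Appendix A.1.

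\section{Theoretical Results}

We impose one condition on the regressors and one on the errors.

\begin{ass}\label{A1}\rm
For every $t$, the conditional law of $x_t$ given $\mathcal F_{t-1}$ almost surely satisfies
\[
\E\left[(1+x_{tj}^2)\,1\{|x_t^\top w|\le z\}\mid\mathcal F_{t-1}\right]\le2\min\{1,z/\sqrt\kappa\}
\]
for all $j$, all unit vectors $w$ and all $z>0$.
\end{ass}

\begin{ass}\label{A2}\rm
One of the following holds:
\begin{itemize}
\item[(a)] $\E[u_t\mid\mathcal F_{t-1},x_t]=0$ and $|u_t|\le\sigma$.
\item[(b)] The $u_t$ are independent and symmetric with $\E u_t^2\le\sigma^2$, and are independent of $(\mathcal F_0,x_1,x_2,\dots)$. The filtration is generated by $\mathcal F_0$ and $(x_t,u_t)$.
\end{itemize}
\end{ass}

Assumption \ref{A1} normalizes $\E[x_{tj}^2\mid\mathcal F_{t-1}]\le1$ and says that no linear combination of the regressors is likely to be nearly zero. Thus $\kappa$ plays the role of a minimum eigenvalue. The maximum eigenvalue may be of order $p$. Assumption \ref{A2}(a) permits skewness, conditional heteroskedasticity and feedback from errors to later regressors. Assumption \ref{A2}(b) permits Gaussian and heavy-tailed errors.

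\subsection{Real-time oracle inequality}

\subsubsection{General result}

Call a path $b=(b_1,\dots,b_T)$ {\it admissible} if each $b_t$ is $\mathcal F_{t-3}$-measurable with entries in $[-M,M]$. With $b_0=0$, define
\[
s(b)=\#\{j:b_{tj}\ne0\text{ for some }t\},\qquad N(b)=\sum_{t=1}^T\|b_t-b_{t-1}\|_0,
\]
\[
K(b)=s(b)\log p+N(b)\log(TM/\sigma).
\]

\begin{thm}[real-time oracle inequality]\label{T1}
Let Assumptions \ref{A1} and \ref{A2} hold. For an admissible path $b$, put
\[
B(b)=\sum_{t=1}^T\E\{x_t^\top(\beta_t-b_t)\}^2+\frac{\sigma^2}{\kappa}\{1+\E K(b)\}.
\]
Then, for every admissible $b$, the filter satisfies:
\begin{itemize}
\item[(a)] (Forecast loss) $\displaystyle\sum_{t=1}^T\E\min\left[\{x_t^\top(\hat\beta_t-\beta_t)\}^2,\sigma^2\right]\le C\,B(b)$;
\item[(b)] (Estimation error) $\displaystyle\sum_{t=1}^T\E\min\left[\kappa\|\hat\beta_t-\beta_t\|_2^2,\sigma^2\right]\le C\,B(b)$.
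\end{itemize}
\end{thm}

Taking $b=\beta$ gives (\ref{rate1}). More generally, $\beta_t$ may be dense and may move at every date. The filter then competes with its best sparse, piecewise constant approximation.

Some truncation is unavoidable, since an unannounced jump of size $M$ causes a squared error of order $M^2$ under any method. If $|x_t^\top\beta_t|\le Y$ for a known $Y$, clipping the forecast to $[-Y,Y]$ gives (a) for the ordinary squared error, with the additional factor $\max(1,4Y^2/\sigma^2)$.

Separate filters suffice for the following reason. Evaluate (\ref{ell}) at the true coefficients and sum over $j$. The linear terms add up, in expectation, to a multiple of the scaled squared forecast error, which contains all correlations among the regressors. The quadratic terms involve only the Euclidean estimation error, which the forecast error dominates by Assumption \ref{A1}. Hence every poor forecast raises the total log weight of the true paths, and this can happen only as often as their prior cost allows. The scale $\tau$ makes the argument work for errors of any size. The choice of $\rho$ and the trimming prevent the normalizing constants from cancelling the gain.

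\begin{prop}\label{P1}
Let $x_t\sim N(0,I_p)$ and $u_t\sim N(0,\sigma^2)$ be all independent, and let $4\le s\le\min(p,N)$. Every real-time forecasting method has cumulative loss, measured as in Theorem \ref{T1}(a), at least
\[
c\sigma^2\min\{T,\ s\log p+N\log s\}
\]
for some deterministic admissible $\beta$ with $s(\beta)\le s$ and $N(\beta)\le N$.
\end{prop}

Uematsu and Tanaka (2017) take $s$ to be a power of $T$. In that regime, with $\kappa$ fixed and $M/\sigma$ polynomial in $T$, Theorem \ref{T1} is therefore minimax optimal up to a constant.

\subsubsection{Which time series are covered?}

\begin{prop}\label{P2}
Assumption \ref{A1} holds in each of the following cases:
\begin{itemize}
\item[(a)] Given $\mathcal F_{t-1}$, $x_t\sim N(\mu_t,\Sigma_t)$ with $\mu_{tj}^2+\Sigma_{t,jj}\le1$ for all $j$ and $\Lambda_{\min}(\Sigma_t)\ge\kappa$.
\item[(b)] $|x_{tj}|\le1$ for all $j$, and for every unit vector $w$, the conditional density of $x_t^\top w$ is at most $1/(2\sqrt\kappa)$.
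\end{itemize}
\end{prop}

The conditional laws may depend on the past in any manner. Equicorrelated regressors are allowed, so the strong collinearity that Uematsu and Tanaka (2017) exclude from their oracle property is covered.

Their Gaussian design $X=R_X^{1/2}Z_X\Sigma_X^{1/2}$ has unbounded conditional means, which cost one logarithm. Suppose that its variances are at most one, and put $L=1+2\log(2pT^2)$. With probability at least $1-1/T$, all $\mu_{tj}^2\le L-1$, and the process coincides with the one whose conditional means are clipped at that level. After division by $\sqrt L$, the clipped process falls under (a). The exceptional event adds at most $\sigma^2$ to the loss. Under Assumption \ref{A2}(b), Theorem \ref{T1}(a) thus holds for deterministic $b=\beta$, with $\kappa=\Lambda_{\min}(\Sigma_X)/L$ and with $M\sqrt L$ in place of $M$.

With overlapping lags or multi-step forecasts, the assumptions may hold only along the subsequences $t\equiv i\pmod q$. Running a separate filter on each multiplies the second term of $B(b)$ by at most $q$.

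\subsection{Risk at the forecast origin}

We now extend (\ref{model}) to date $T+1$ and study the last forecast alone.

\begin{ass}\label{A3}\rm
The variables $x_t\sim N(0,\Sigma)$ and $u_t\sim N(0,\sigma_u^2)$ are all independent, and $0<\sigma_u\le\sigma$. The unknown matrix $\Sigma$ satisfies $\max_j\Sigma_{jj}\le1$ and $\Lambda_{\min}(\Sigma)\ge\kappa$.
\end{ass}

Write $\|w\|_\Sigma^2=w^\top\Sigma w$. Given the sample, the excess mean squared error of a forecast $x_{T+1}^\top\tilde\beta$ is $\|\tilde\beta-\beta_{T+1}\|_\Sigma^2$.

A {\it calendar} is a sequence $n=(n_1,\dots,n_{T+1})$ of nonnegative integers, not all zero. Let $\mathcal B(n)$ be the set of deterministic paths with entries in $[-M,M]$ such that $\|\beta_t-\beta_{t-1}\|_0\le n_t$ for all $t$, where $\beta_0=0$. Define
\[
H(n)=\sum_{t=1}^{T+1}\frac{n_t}{T+2-t}.
\]

The estimator runs the filter on windows that halve in length as they approach $T$. Let $I$ be the largest integer with $3(2^{I+1}-1)\le T$. Window $i$ consists of the $2^i$ rounds formed by the dates
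\[
T-3(2^{i+1}-1)<t\le T-3(2^i-1).
\]
Start from $\theta=0$. For $i=I,I-1,\dots,0$ in turn, do the following.
\begin{enumerate}
\item Run a new filter on window $i$ with response $y_t-x_t^\top\theta$, using $2M$ in place of $M$ and the same $T$ in the prior.
\item Draw one round of the window uniformly at random, and add its $\hat\beta$ to $\theta$.
\end{enumerate}
Let $\tilde\beta$ be the final value of $\theta$.

\begin{thm}[minimax risk at the origin]\label{T2}
Let Assumption \ref{A3} hold, and let $n$ be any calendar.
\begin{itemize}
\item[(a)] (Upper bound) For every $\beta\in\mathcal B(n)$,
\[
\E\min\{\|\tilde\beta-\beta_{T+1}\|_\Sigma^2,\sigma^2\}\le\frac{C\sigma^2}{\kappa}H(n)\log(pTM/\sigma).
\]
\item[(b)] (Lower bound) Let $\Sigma=I_p$, $\sigma_u=\sigma$, $p\ge16$ and $\sum_tn_t\le\sqrt p$. Every estimator $\check\beta$, even one that knows $n$, satisfies
\[
\sup_{\beta\in\mathcal B(n)}\E\min\{\|\check\beta-\beta_{T+1}\|_2^2,\sigma^2\}\ge c\sigma^2\min\{1,H(n)\log p\}.
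\]
\end{itemize}
\end{thm}

When $\kappa$ is fixed and $TM/\sigma$ is at most a power of $p$, the two bounds give (\ref{rate2}). The lower bound extends to forecasts that are nonlinear in $x_{T+1}$, because projecting them on the linear functions reduces the error. In this sense a change that occurred $A$ periods ago adds $\sigma^2\log p/A$ to the risk, and knowing the break dates would improve the risk by at most a constant factor.

Theorem \ref{T2}(a) does not follow by applying Theorem \ref{T1} to each window, since that would multiply the inherited error by a constant about $\log T$ times. The proof constructs a transform of the error that passes from one window to the next with constant exactly one.

\subsection{Variable selection}

Let $S_t$ be the support of $\beta_t$. For $d>0$, set $\hat S_t=\{j:|\hat\beta_{tj}|>d\}$ and $\tilde S=\{j:|\tilde\beta_j|>d\}$.

\begin{cor}\label{C1}
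Suppose that every nonzero $\beta_{tj}$ has absolute value at least $2d$, and put $\Gamma=\kappa^{-1}\{1+\sigma^2/(\kappa d^2)\}$.
\begin{itemize}
\item[(a)] Under Assumptions \ref{A1} and \ref{A2}, if $\beta$ is admissible, then $\sum_{t\le T}P(\hat S_t\ne S_t)\le C\Gamma\{1+\E K(\beta)\}$.
\item[(b)] Under Assumption \ref{A3}, if $\beta\in\mathcal B(n)$, then $P(\tilde S\ne S_{T+1})\le C\Gamma H(n)\log(pTM/\sigma)$.
\end{itemize}
\end{cor}

Indeed, a wrong selection forces a Euclidean error of at least $d$. The corollary then follows from Theorems \ref{T1}(b) and \ref{T2}(a) by Markov's inequality.

\subsection{Arbitrary loss sequences}

The coordinatewise argument also applies without a stochastic model. At each date a learner chooses $\theta_t$ in $\Theta=\{\theta\in\mathbb R^p:\|\theta\|_1\le1\}$ and then observes a loss function $f_t$. For strongly convex losses, Gaillard and Wintenberger (2018, Theorem 3.3) gave an efficient method whose bound is, up to logarithms, $\sqrt{p\|\theta\|_0}$ or a power of $T$. They left open whether regret of order $\|\theta\|_0$, up to logarithms, can be attained efficiently. The answer is affirmative.

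\begin{thm}\label{T3}
Let $f_1,\dots,f_T$ be arbitrary differentiable functions that are $\mu$-strongly convex on $\Theta$ for the Euclidean norm, with $\|\nabla f_t\|_\infty\le L$ on $\Theta$. Given $\mu$, $L$ and $T$, there is a method that satisfies, for all $\theta\in\Theta$,
\[
\sum_{t=1}^T\{f_t(\theta_t)-f_t(\theta)\}\le\frac{4L^2}{\mu}\{\|\theta\|_0\log(4pT)+1\}+L\|\theta\|_0.
\]
At each date it updates $p(2T+1)$ weights and solves one monotone scalar equation.
\end{thm}

\section{Two Examples}

In both examples, $\kappa$ is fixed, $p\ge T$, and $M/\sigma$ is polynomial in $T$.

\subsection{Forecasting after a crisis}

Under Assumption \ref{A3}, suppose that $s$ predictors are relevant at the outset, and that $m$ coefficients changed in a crisis $A$ periods ago, with $s+m\le\sqrt p$. By Theorem \ref{T2}, the minimax risk is of order
\[
\sigma^2\min\{1,(s/T+m/A)\log p\}.
\]
Estimation from the post-crisis sample alone needs $A$ to be large relative to $s\log p$. With the earlier data, it suffices that $A$ be large relative to $m\log p$ and $T$ relative to $s\log p$. Neither the date of the crisis nor the affected coefficients need be known.

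\subsection{Screening a portfolio that is rebalanced}

Let $x_t$ be the returns on $p$ stocks, $y_t$ the return on a fund, and $\beta_t$ its hidden weights, under Assumptions \ref{A1} and \ref{A2}. The manager holds $s$ different stocks over the sample and changes individual weights $N$ times, possibly in response to past returns. Suppose that positions are at least of order $\sigma$.

Corollary \ref{C1}(a) recovers the exact current holdings in real time, except on an expected $O(s\log p+N\log T)$ dates. The holdings are thus known at almost all dates if $s\log p=o(T)$ and the number of trades per period is $o(1/\log T)$. This remains true when every spell between trades is far shorter than the number of stocks held.

\section{Conclusion}

We have obtained the minimax rates for real-time forecasting and for end-of-sample forecasting in a sparse regression with changing coefficients, together with polynomial-time methods that attain them.

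The results have some limits. The filter takes $\sigma$, $\kappa$ and $M$ as inputs, and its numerical constants were chosen for the proofs and not for practice. We do not claim that the dependence on $\kappa$ is optimal. Finally, Theorem \ref{T2} is proved for serially independent Gaussian regressors, and we do not know how much of the generality of Theorem \ref{T1} it admits.

\appendix
\section{Appendix}

\subsection{Computation and integrability}

The filter stores the weights of the two zero states (identically zero, and not yet redrawn), and a weight, mean and precision for each normal component. Multiplication by $e^{\ell_{kj}}$ changes a component with mean $a$ and precision $P\ge M^{-2}$ into one with
\[
\text{precision }P'=P+2(\gamma_j^2+h^2),\qquad\text{mean }\{Pa+2(\gamma_j^2+h^2)\hat\beta_j+\gamma_j\}/P'.
\]
The transition then adds one $N(0,M^2)$ component.

Suppose that all component means are at most $A$ in absolute value. The conditioning event in Step 1 has probability at least $1/2$, so $|\hat\beta_j|\le A+2M$. Also $|\gamma_j|/P'\le M$. By induction, the component means, $m_j$ and $\hat\beta_j$ are all bounded by $CTM$.

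Consequently, finding $\rho$ takes logarithmically many doublings. If zero is not an approximate median, the approximate medians form an interval of length at least $c(\max P)^{-1/2}$. Bisection finds one in a number of steps logarithmic in $T$, $M/\sigma$ and $1+\max|x_{tj}|$.

Define $Z_{kj}=\int e^{\ell_{kj}}d\pi_{kj}$. We have $\ell_{kj}\le1/4$, $\log Z_{kj}\ge\int\ell_{kj}\,d\pi_{kj}$, and
\begin{align}
\gamma_j^2+h^2\le\eta^2(1+\|x_{(j)}\|_2^2)/\tau^2. \label{gh}
\end{align}
Hence $\log Z_{kj}$ and $\sup_{|w|\le M}|\ell_{kj}(w)|$ are integrable, which justifies the iterated expectations below.

\subsection{Lemmas for Theorems \ref{T1} and \ref{T2}}

Assumptions \ref{A1} and \ref{A2} are in force. In Lemmas \ref{L1}--\ref{L4}, we fix a round and drop its index $k$. The symbols $\E_k$ and $P_k$ refer to conditioning on $\mathcal F_{3k-3}$, and $t$ ranges over the three dates of the round. Norms without a subscript are Euclidean. Define
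\[
v_t=x_t^\top(\beta_t-\hat\beta),\qquad \lambda=\E_k\min\{1,\|v\|^2/\rho^2\},\qquad \Psi(z)=\frac{z}{\max(\rho,\|z\|)^2}\quad(z\in\mathbb R^3).
\]
Then $r=v+u$ and $\gamma_j=\nu x_{(j)}^\top\Psi(r)$. Also put $D_t=\|\beta_t-\hat\beta\|$, $D=\min_tD_t$, $V_j=V_j(\rho/\eta)$ and $V=\sum_jV_j$. Since $V_j(R/2)\le4V_j(R)$, the choice of $\rho$ gives
\begin{align}
(\nu/16)\,1\{\rho>\rho_0\}\le V\le\nu/4. \label{V}
\end{align}
By Assumption \ref{A1}, $|x_t^\top w|\ge\sqrt\kappa\|w\|/4$ has conditional probability at least $1/2$. Thus, for $\mathcal F_{t-1}$-measurable $w$ and $y\in(0,\infty]$,
\begin{align}
\E[\min\{(x_t^\top w)^2,y\}\mid\mathcal F_{t-1}]\ge\min\{\kappa\|w\|^2,y\}/32. \label{sb}
\end{align}

\begin{lem}\label{L1}
(a) $\E_k[v^\top\Psi(r)]\ge\lambda/2$.

(b) If $z_t=x_t^\top w_t$ with $\mathcal F_{3k-3}$-measurable $w_t$, then $|\E_k[z^\top\Psi(r)]|\le2(\lambda\E_k\|z\|^2)^{1/2}/\rho$.
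\end{lem}

\pf{Proof}
Rescale so that $\rho=1$ and $\sigma\le1/50$. Then $\|\Psi\|\le1$. The map $\Psi$ is $1$-Lipschitz, since its Jacobian is $I$ inside the unit ball and $(I-2zz^\top/\|z\|^2)/\|z\|^2$ outside.

(a) Under Assumption \ref{A2}(a), let $\bar v_t$ be $v_t$ clipped to $[-2,2]$, so that $\E_k[\bar v^\top u]=0$. If $\|r\|\le1$, then $\bar v=v$ and $v^\top\Psi(r)-\bar v^\top u=\|v\|^2$. If $\|r\|>1$, then
\[
v^\top\Psi(r)-\bar v^\top u=1-u^\top r/\|r\|^2-\bar v^\top u\ge1-\sqrt3\sigma-6\sigma\ge1/2.
\]
Taking expectations proves the claim.

Under Assumption \ref{A2}(b), fix $v$ and integrate over $u$. Symmetry gives $\E\Psi(u)=0$. Suppose that $\|v\|\le1/2$. Then $v^\top\{\Psi(v+u)-\Psi(u)\}$ equals $\|v\|^2$ when $\|u\|\le1/2$, and is always at least $-\|v\|^2$. Since $P(\|u\|>1/2)\le12\sigma^2$, its mean is at least $\|v\|^2/2$. Suppose next that $\|v\|>1/2$. Then
\[
v^\top\Psi(r)\ge\min(1,\|r\|^2)-\|u\|\ge\min(1,\|v\|^2)-3\|u\|,
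\]
and $3\E\|u\|\le1/8\le\min(1,\|v\|^2)/2$.

(b) We have $\E_k[z^\top\Psi(u)]=0$, because $\Psi(u)=u$ under Assumption \ref{A2}(a), and by symmetry under Assumption \ref{A2}(b). Moreover, $\|\Psi(r)-\Psi(u)\|\le2\min(1,\|v\|)$. The Cauchy--Schwarz inequality gives the result. $\square$

\begin{lem}\label{L2}
(a) $\E_k[\gamma_j^2+h^2]\le C_1\eta^2/(\rho^2+\kappa D^2)$ for an absolute constant $C_1$.

(b) $\min(2M,2D_t)\,\E_k[|x_{tj}|/\tau]\le8\kappa^{-1/2}\log(eM/\sigma)$.
\end{lem}

\pf{Proof}
For $z\ge\sigma$, Chebyshev's inequality gives
\[
P(|r_t|\le z\mid\mathcal F_{t-1},x_t)\le\min\{1,4z^2/v_t^2\}=\int_0^11\{|v_t|\le2z/\sqrt y\}\,dy.
\]
Assumption \ref{A1} then yields
\begin{align}
\E[(1+x_{tj}^2)1\{|r_t|\le z\}\mid\mathcal F_{t-1}]\le\min\{2,\,8z/(\sqrt\kappa D_t)\}. \label{sb2}
\end{align}

(a) The event $\tau\le z$ implies $|r_t|\le z$ at all three dates. Successive conditioning and (\ref{sb2}) give
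\[
\E_k[(1+\|x_{(j)}\|^2)1\{\tau\le z\}]\le3\min\{2,\,8z/(\sqrt\kappa D)\}^3.
\]
Since $\tau^{-2}=\int_\rho^\infty2z^{-3}1\{\tau\le z\}\,dz$, we obtain
\[
\E_k[(1+\|x_{(j)}\|^2)/\tau^2]\le C\int_\rho^\infty\min\{z^{-3},(\sqrt\kappa D)^{-3}\}\,dz\le\frac{C_1}{\rho^2+\kappa D^2}.
\]
Now use (\ref{gh}). This integral is the reason for using three dates per round.

(b) We may assume $D_t>0$. Put $z_0=\sqrt\kappa\min(2M,2D_t)/8\le M$. By $|x|\le(1+x^2)/2$ and (\ref{sb2}),
\[
\E_k[|x_{tj}|/\tau]\le\int_\rho^\infty z^{-2}\min(1,z/z_0)\,dz\le\frac{1+\max\{0,\log(z_0/\rho)\}}{z_0}\le\frac{\log(eM/\sigma)}{z_0}.\quad\square
\]

\medskip
We now fix $c_0$ so small that
\begin{align}
64C_1\eta^2/\kappa\le\nu/8. \label{c0}
\end{align}

\begin{lem}\label{L3}
$\sum_j\E_k\log Z_j\le V(\lambda/3-1/20)$.
\end{lem}

\pf{Proof}
Fix $j$, and write $\langle\cdot\rangle$ for integration against $\pi_j$. Put $\delta=w-\hat\beta_j$, $R=\rho/\eta$ and $W=\{|w-m_j|\le R\}$. The inequality $e^{z-z^2}\le1+z+z^2$ holds for all real $z$. Hence
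\begin{align}
\log Z_j\le Z_j-1\le\gamma_j\langle\delta e^{-h^2\delta^2}\rangle+\gamma_j^2\langle\delta^2e^{-h^2\delta^2}\rangle-\langle1-e^{-h^2\delta^2}\rangle. \label{Z}
\end{align}
By the definition of $\hat\beta_j$, we have $\langle\delta1_W\rangle=0$, $\langle\delta^21_W\rangle\le\langle(w-m_j)^21_W\rangle$, and $|\delta|\le2R$ on $W$. As $hR\le1$, it follows that
\[
h|\langle\delta e^{-h^2\delta^2}\rangle|\le\langle h^3|\delta|^31_W\rangle+\pi_j(W^c)\le2V_j,\qquad h^2\langle\delta^2e^{-h^2\delta^2}\rangle\le V_j.
\]

For the last term of (\ref{Z}), let $U=\langle\min(1,\delta^2/R^2)\rangle$. With $\pi_j$-probability at least $1/3$, $|\delta|\ge|m_j-\hat\beta_j|$. Thus $\min\{1,(m_j-\hat\beta_j)^2/R^2\}\le3U$, and so $V_j\le2U+6U=8U$. If $\tau=\rho$, then $h=1/R$ and
\[
\langle1-e^{-h^2\delta^2}\rangle\ge(1-e^{-1})U\ge V_j/13.
\]
Since $|\gamma_j|/h\le\|x_{(j)}\|/200$, we conclude that
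\[
\log Z_j\le V_j\left(\frac{\|x_{(j)}\|}{100}+\frac{\|x_{(j)}\|^2}{200^2}-\frac{1\{\tau=\rho\}}{13}\right).
\]
Because $\E_k\|x_{(j)}\|^2\le3$, the first two terms in parentheses have total mean at most $0.02$. Finally,
\[
P_k(\tau>\rho)\le P_k(\|v\|>\rho/2)+P_k(\|u\|>\rho/2)\le4\lambda+0.01.
\]
Taking expectations and summing over $j$ proves the lemma. $\square$

\medskip
Fix an admissible $b$. Let $J$ be the set of coordinates in which the three vectors $b_t$ of the round do not all agree. Let $\bar b_j$ be the value among the three $b_{tj}$ that is closest to $\hat\beta_j$, with ties resolved by date. Define
\[
\alpha=\sigma^{-2}\sum_t\E_k\{x_t^\top(\beta_t-b_t)\}^2,\qquad G=\sum_j\E_k[\ell_j(\bar b_j)-\log Z_j].
\]
The next two lemmas bound $G$ from below in each round and from above in total.

\begin{lem}\label{L4}
$G\ge\nu\lambda/8+(\nu/320)1\{\rho>\rho_0\}-C\nu\alpha-C|J|\log(eM/\sigma)$.
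\end{lem}

\pf{Proof}
Let $\Delta=\bar b-\hat\beta$, which is $\mathcal F_{3k-3}$-measurable. Then
\begin{align}
G=\nu\sum_t\E_k[x_t^\top\Delta\,\Psi_t(r)]-\sum_j\Delta_j^2\,\E_k[\gamma_j^2+h^2]-\sum_j\E_k\log Z_j. \label{G}
\end{align}
By (\ref{sb}),
\begin{align}
\kappa\sum_t\|\beta_t-b_t\|^2\le32\sigma^2\alpha,\qquad\min(1,\kappa D^2/\rho^2)\le32\lambda. \label{two}
\end{align}

{\it Linear term.} Write $x_t^\top\Delta=v_t-x_t^\top(\beta_t-b_t)-x_t^\top(b_t-\bar b)$. By Lemma \ref{L1}, the first two parts contribute at least
\[
\nu(\lambda/2-2\sqrt{\lambda\alpha})\ge\nu(3\lambda/8-8\alpha).
\]
The vector $b_t-\bar b$ is supported on $J$. We have $|b_{tj}-\bar b_j|\le2|b_{tj}-\hat\beta_j|$ and $|b_{tj}-\bar b_j|\le2M$, so that
\[
|b_{tj}-\bar b_j|\le\min(2M,2D_t)+2|\beta_{tj}-b_{tj}|.
\]
Use $|\Psi_t(r)|\le1/\tau\le1/\sigma$, Lemma \ref{L2}(b), and $2|z|/\sigma\le1/\kappa+\kappa z^2/\sigma^2$. Together with (\ref{two}) and $\nu\le\kappa\le1$, these bound the absolute contribution of the third part by
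\[
\nu\left\{24|J|\kappa^{-1/2}\log(eM/\sigma)+3|J|/\kappa+32\alpha\right\}\le C|J|\log(eM/\sigma)+32\nu\alpha.
\]

{\it Quadratic term.} The choice of $\bar b$ gives $\|\Delta\|\le D_t+\|\beta_t-b_t\|$ for each $t$. Take $t$ with $D_t=D$. By (\ref{two}),
\[
\kappa\|\Delta\|^2/(\rho^2+\kappa D^2)\le64(\lambda+\alpha).
\]
By Lemma \ref{L2}(a) and (\ref{c0}), the second sum in (\ref{G}) is at most $\nu(\lambda+\alpha)/8$.

{\it Normalizing constants.} By Lemma \ref{L3} and (\ref{V}), the last sum in (\ref{G}) is at most $\nu\lambda/12-(\nu/320)1\{\rho>\rho_0\}$.

The lemma follows because $3/8-1/8-1/12\ge1/8$. $\square$

\begin{lem}\label{L5}
Over the first $\bar k\le T/3$ rounds, $\sum_{k\le\bar k}\E G_k\le C\,\E K(b)+2/T$.
\end{lem}

\pf{Proof}
The normalizing constants telescope. For each realization of the data and any law $Q_j$ on paths, Jensen's inequality gives
\begin{align}
\sum_k\log Z_{kj}=\log\int e^{\sum_k\ell_{kj}(w_k)}\,\Pi(dw)\ge\int\sum_k\ell_{kj}(w_k)\,Q_j(dw)-\KL(Q_j\|\Pi). \label{DV}
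\end{align}
Let $N_j$ be the number of changes in the sequence $0,\bar b_{1j},\dots,\bar b_{\bar kj}$. This is a subsequence of $(b_{tj})_{t\ge0}$. Hence $\sum_jN_j\le N(b)$, and $N_j>0$ for at most $s(b)$ coordinates.

If $N_j=0$, take $Q_j$ to be the point mass at the zero path. The divergences of all such coordinates sum to at most $-p\log\{1-1/(pT)\}\le2/T$.

If $N_j>0$, let $Q_j$ be redrawn exactly in the rounds where $\bar b_{kj}$ changes, each time independently from $N(\bar b_{kj},\sigma^2/T)$. Then
\begin{align*}
\KL(Q_j\|\Pi)&\le\log(pT)+N_j\log T-\bar k\log(1-1/T)+N_j\{\log(M\sqrt T/\sigma)+1/2\}\\
&\le\log p+CN_j\log(TM/\sigma).
\end{align*}

In both cases,
\[
\int\ell_{kj}(w_k)\,Q_j(dw)=\ell_{kj}(\bar b_{kj})-\frac{\sigma^2}{T}(\gamma_{kj}^2+h_k^2)1\{j\in A_k\},
\]
where $A_k=\{j:\bar b_{ij}\ne0\text{ for some }i\le k\}$. The set $A_k$ is $\mathcal F_{3k-3}$-measurable and has at most $s(b)$ elements. By (\ref{gh}), $\E_k[\gamma_{kj}^2+h_k^2]\le\sigma^{-2}$. The correction terms therefore have total expectation at most $\E s(b)\le\E K(b)$. Sum (\ref{DV}) over $j$ and take expectations. $\square$

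\subsection{Proofs of Theorems \ref{T1}--\ref{T3}}

\pf{Proof of Theorem \ref{T1}}
The conditional expected loss of round $k$ is at most
\[
\E_k\min(\|v\|^2,3\sigma^2)\le C\sigma^2(\lambda_k+1\{\rho_k>\rho_0\}).
\]
By Lemma \ref{L4}, this is at most
\[
C\sigma^2\left[\alpha_k+\nu^{-1}\{G_k+C\nu\alpha_k+C|J_k|\log(eM/\sigma)\}\right].
\]
Sum over the complete rounds, and use Lemma \ref{L5}, $\sum_k|J_k|\le N(b)$ and $\nu=c_0\kappa/200$. An incomplete last round adds at most $2\sigma^2$. This proves (a), and (b) follows from (a) and (\ref{sb}). $\square$

\pf{Proof of Theorem \ref{T2}(a)}
Rescale the response so that $\rho_0=1$, that is, $\sigma=1/50$. Assumptions \ref{A1} and \ref{A2}(b) hold, the former by Proposition \ref{P2}(a).

{\it Step 1: a transform of the error.} Let $\chi$ be chi-squared with three degrees of freedom, and put $g(\omega)=\E\min(1/\omega,\chi)$. Then $g\le3$ and
\[
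|g'(\omega)|=\omega^{-2}P(\chi>1/\omega)\le\E[\chi^2]=15.
\]
Since $g(0+)=3$, we have $g(\omega)\ge2$ for $\omega\le1/15$. For an absolute constant $c_1\le1/100$ chosen below, define
\[
\Phi_0(y)=\int_0^yg(\sigma_u^2+z)\,dz,\qquad\Phi(e)=\Phi_0(\min\{\|e\|_\Sigma^2,c_1\}).
\]
It follows that
\begin{align}
2\min\{\|e\|_\Sigma^2,c_1\}\le\Phi(e)\le3c_1. \label{Phi}
\end{align}

Fix window $i$ and condition on everything that precedes it. Let $t^\circ$ be the first date of the round drawn in the previous window, with $t^\circ=0$ if $i=I$. The inherited error is $e=\beta_{t^\circ}-\theta$, which is zero if $i=I$. The regression passed to the filter has coefficients $\beta_t-\theta=b_t+e$, where $b_t=\beta_t-\beta_{t^\circ}$ has entries in $[-2M,2M]$. We apply the lemmas with this $b$.

If the round that starts at date $t$ is drawn, the next inherited error will be $f=b_t+e-\hat\beta$. We claim that, whenever $\|e\|_\Sigma^2\le c_1$, every round satisfies
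\begin{align}
G\ge(\nu/2)\{\Phi(f)-\Phi(e)\}-C|J|\log(eM/\sigma). \label{claim}
\end{align}

{\it Step 2: rounds with $J=\emptyset$, $\rho=\rho_0$ and $\|f\|_\Sigma\le1/10$.} Here $\Delta=f-e$, and the $r_t$ are independent $N(0,\omega)$ with $\omega=\sigma_u^2+\|f\|_\Sigma^2$. Joint normality gives $\E_k[x_t^\top\Delta\mid r]=(\Delta^\top\Sigma f)r_t/\omega$. As $r^\top\Psi(r)=\min(1,\|r\|^2)$, we obtain
\[
\sum_t\E_k[x_t^\top\Delta\,\Psi_t(r)]=g(\omega)\Delta^\top\Sigma f=\frac{g(\omega)}2\left(\|f\|_\Sigma^2-\|e\|_\Sigma^2+\|\Delta\|_\Sigma^2\right).
\]
Write $z=\|f\|_\Sigma^2-\|e\|_\Sigma^2$, so that $|z|\le\|\Delta\|_\Sigma/5$. Since $g$ is $15$-Lipschitz,
\[
\Phi(f)-\Phi(e)\le\Phi_0(\|f\|_\Sigma^2)-\Phi_0(\|e\|_\Sigma^2)\le g(\omega)z+7.5z^2\le g(\omega)z+0.3\|\Delta\|_\Sigma^2.
\]
The linear term of (\ref{G}) is therefore at least $(\nu/2)\{\Phi(f)-\Phi(e)+\|\Delta\|_\Sigma^2\}$. By Lemma \ref{L2}(a) and (\ref{c0}), the quadratic term is at most $C_1\eta^2\|\Delta\|_\Sigma^2/\kappa\le\nu\|\Delta\|_\Sigma^2/8$. Finally, $\lambda\le3\|f\|_\Sigma^2\le0.03$, so the last sum in (\ref{G}) is nonpositive by Lemma \ref{L3}. This proves (\ref{claim}).

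{\it Step 3: the other rounds.} In every round, $\alpha=3\|e\|_\Sigma^2/\sigma^2\le Cc_1$. Suppose that $J=\emptyset$ and that Step 2 does not apply. Then either $\rho>\rho_0$, or $\lambda\ge\E\min(1,\chi/100)$. Lemma \ref{L4} gives $G\ge\nu(c-Cc_1)$, with constants that do not depend on $c_1$. Choose $c_1$ so small that this is at least $3\nu c_1/2$. Then (\ref{claim}) follows from (\ref{Phi}). If $J\ne\emptyset$, (\ref{claim}) follows from Lemma \ref{L4} and (\ref{Phi}) by enlarging $C$.

{\it Step 4: summation.} Every date $t>t^\circ$ satisfies $T+2-t\le12\cdot2^i$. For $i=I$, this follows from the maximality of $I$. Hence the path $b$ on window $i$ has
\[
s(b)\le N(b)\le N_i:=\sum_tn_t\,1\{T+2-t\le12\cdot2^i\}.
\]
Average (\ref{claim}) over the $2^i$ rounds and apply Lemma \ref{L5}. The next inherited error $e'$ satisfies
\[
\E[\Phi(e')\mid\text{earlier windows}]\le\Phi(e)+\frac{C}{\kappa2^i}\{N_i\log(pTM/\sigma)+1/T\}.
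\]
This also holds when $\|e\|_\Sigma^2>c_1$, since $\Phi(e)$ is then maximal.

We have $\sum_i2^{-i}N_i\le24H(n)$ and $1/T\le2H(n)$. The last window is a single round starting at $T-2$. Summing over the windows gives
\[
\E\Phi(\beta_{T-2}-\tilde\beta)\le C\kappa^{-1}H(n)\log(pTM/\sigma).
\]
If $\beta_{T-2}=\beta_{T+1}$, the result follows from (\ref{Phi}). Otherwise $H(n)\ge1/3$, and the bound is trivial. $\square$

\medskip
The lower bounds use Fano's inequality in the following form. Let $\xi$ be uniform on $q\ge4$ values, and suppose that the corresponding laws of the data all have divergence at most $(\log q)/4$ from one fixed law. Then any guess of $\xi$ is wrong with probability at least
\begin{align}
1-\{(\log q)/4+\log2\}/\log q\ge1/4. \label{fano}
\end{align}

\pf{Proof of Theorem \ref{T2}(b)}
List the dates of the calendar, with multiplicity, as $t_1,\dots,t_N$. Let $q=\lfloor\sqrt p\rfloor$, and assign to each $i$ its own group of $q$ coordinates. Choose one coordinate $\xi_i$ uniformly and independently in each group. Its coefficient jumps from zero to $a_i>0$ at date $t_i$, where
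\[
a_i^2=\frac{\sigma^2}{T+2-t_i}\min\left\{\frac{\log q}2,\frac1{H(n)}\right\}.
\]
All other coefficients are zero. Then $\sum_ia_i^2=\sigma^2\min\{H(n)(\log q)/2,1\}\le\sigma^2$, and the path belongs to $\mathcal B(n)$.

Condition on all indices except $\xi_i$. The divergence from the model without jump $i$ is $(T+1-t_i)a_i^2/(2\sigma^2)\le(\log q)/4$. Let $\check\xi_i$ be the alternative closest to $\check\beta$ on group $i$. By (\ref{fano}), $P(\check\xi_i\ne\xi_i)\ge1/4$, and on this event the squared error on the group is at least $a_i^2/2$. Therefore,
\[
\E\min\{\|\check\beta-\beta_{T+1}\|^2,\sigma^2\}\ge\sum_i\frac{a_i^2}2P(\check\xi_i\ne\xi_i)\ge\frac18\sum_ia_i^2.
\]
Since $\log q\ge c\log p$, the result follows. $\square$

\pf{Proof of Theorem \ref{T3}}
Strong convexity between the first unit vector and its negative implies $\mu\le L$. Let $\epsilon=\mu/(4L^2)$. For each $j$, keep a law $\pi_j$ on the grid $\{i/T:|i|\le T\}$. Initially it has mass $1-1/(2p)$ at zero and mass $1/(4pT)$ at every other point.

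At date $t$, play the vector $\theta_t$ of the means, and let $g=\nabla f_t(\theta_t)$. First replace $\pi_j(w)$ by
\[
\pi_j'(w)=\pi_j(w)\{1+\epsilon g_j(\theta_{tj}-w)\}.
\]
This is a probability law, since $|\epsilon g_j(\theta_{tj}-w)|\le1/2$ and $\theta_{tj}$ is the mean. Then replace it by $\pi_j''(w)=\pi_j'(w)e^{-\zeta|w|}/z_j$, where $z_j$ normalizes and $\zeta\ge0$ is the smallest number with $\sum_j\int|w|\,d\pi_j''\le1$. Thus $\theta_t\in\Theta$ at all dates.

Round $\theta$ toward zero to a grid vector $\bar\theta$, and consider $F=-\sum_j\log\pi_j(\bar\theta_j)\ge0$. Initially, $F\le\|\theta\|_0\log(4pT)+1$. Since $\log(1+z)\ge z-z^2$ for $|z|\le1/2$, the first replacement lowers $F$ by at least
\[
\epsilon g^\top(\theta_t-\bar\theta)-\epsilon^2L^2\|\theta_t-\bar\theta\|^2\ge\epsilon\{f_t(\theta_t)-f_t(\bar\theta)\}.
\]
If $\zeta>0$, the constraint binds, and $\sum_j\log z_j=-\zeta-\sum_j\KL(\pi_j''\|\pi_j')\le-\zeta$. The second replacement then changes $F$ by $\zeta\|\bar\theta\|_1+\sum_j\log z_j\le0$. Sum over $t$, and add $\sum_t\{f_t(\bar\theta)-f_t(\theta)\}\le L\|\theta\|_0$. $\square$

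\subsection{Proofs of Propositions \ref{P1} and \ref{P2}}

\pf{Proof of Proposition \ref{P1}}
Let $(q,m)$ be either $(p,\lfloor s/2\rfloor)$ or $(s,\lfloor N/2\rfloor)$. Form $m$ consecutive blocks of length $\lfloor\log q\rfloor$, stopping at $T$ if necessary. In each block, one coefficient, drawn uniformly and independently from the first $q$, equals $\sigma/\sqrt2$. All other coefficients are zero. These paths satisfy $s(\beta)\le s$ and $N(\beta)\le N$.

Given the other blocks, the divergence from the model in which one block is zero is at most $(\log q)/4$, so (\ref{fano}) applies. Given the past, a forecast for date $t$ is a function of $x_t$. Its conditional loss is its squared distance from the true regression function in the pseudometric
\[
\left(\E\min[\{\phi(x)-\psi(x)\}^2,\sigma^2]\right)^{1/2},\qquad x\sim N(0,I_p).
\]
Two alternatives differ by an $N(0,\sigma^2)$ variable, so their distance is at least $c\sigma$. Guessing the nearest alternative shows that every date in a block has expected loss at least $c\sigma^2$. The total is at least $c\sigma^2\min(T,m\log q)$. Take the larger of the two constructions. $\square$

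\pf{Proof of Proposition \ref{P2}}
Part (b) follows from $1+x_{tj}^2\le2$. For (a), condition on $\mathcal F_{t-1}$. The bound $2$ is immediate. Write $x_t^\top w=\mu_t^\top w+\omega\xi$, where $\xi$ is standard normal and $\omega\ge\sqrt\kappa$. Then $x_{tj}=\mu_{tj}+a\xi+\zeta$, with $\zeta$ centered, independent of $\xi$, and such that $\mu_{tj}^2+a^2+\E\zeta^2\le1$. By the Cauchy--Schwarz inequality, $\E[1+x_{tj}^2\mid\xi]\le2+\xi^2$.

The event $|x_t^\top w|\le z$ confines $\xi$ to an interval of length $2z/\omega$. Since $(2+\xi^2)e^{-\xi^2/2}/\sqrt{2\pi}\le1$, the expectation in Assumption \ref{A1} is at most $2z/\sqrt\kappa$. $\square$

\subsection{Related works}

Several ingredients come from online learning. Linear-minus-quadratic functions such as (\ref{ell}) appear in Koolen and van Erven (2015) and in MetaGrad, which also has a coordinatewise version (van Erven et al., 2021). Cutkosky and Orabona (2018) also combine one-dimensional learners across coordinates. The first replacement in the proof of Theorem \ref{T3} is the Prod update of Cesa-Bianchi et al.\ (2007).

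The redrawing in our prior is the fixed-share device of Herbster and Warmuth (1998). Zhang et al.\ (2025) use it with Gaussian components and Gaussian comparison laws, as in Lemma \ref{L5}, but on the whole vector, so that their regret is linear in $p$. Gerchinovitz (2013) obtains sparse regret bounds from a joint posterior that is not known to be efficiently computable. Zhang et al.\ (2023) exploit sparsity of the coefficient path for general convex losses, with rates of square-root type. Agarwal et al.\ (2012) restart a sparse learner around its previous estimate, on windows that grow and for a fixed parameter. Assumption \ref{A1} is a conditional, weighted small-ball condition in the spirit of Mendelson (2015).

The new steps are the scale selection and trimming analyzed in Lemma \ref{L3}, the scale-free bound of Lemma \ref{L4}, and the recursion behind Theorem \ref{T2}.

In statistics, Gao and Wang (2022) and Cho et al.\ (2024) exploit sparsity of the change between long segments, with the aim of locating or estimating it. In econometrics, Koop and Korobilis (2023) propose a variational approximation for dynamic variable selection with many predictors. Theorem \ref{T1} shows that a fully factorized filter, suitably scaled, can be minimax optimal.

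\section*{References}
{\small
\begin{list}{}{\leftmargin=1.5em\itemindent=-1.5em\itemsep=0pt}
\item Agarwal, A., Negahban, S. and Wainwright, M. J. (2012). Stochastic optimization and sparse statistical recovery: optimal algorithms for high dimensions. {\it NeurIPS}.
\item Baby, D. and Wang, Y.-X. (2021). Optimal dynamic regret in exp-concave online learning. {\it COLT}.
\item Cesa-Bianchi, N., Mansour, Y. and Stoltz, G. (2007). Improved second-order bounds for prediction with expert advice. {\it Machine Learning}, 66.
\item Cho, H., Kley, T. and Li, H. (2024). Detection and inference of changes in high-dimensional linear regression with non-sparse structures. arXiv:2402.06915.
\item Cutkosky, A. and Orabona, F. (2018). Black-box reductions for parameter-free online learning in Banach spaces. {\it COLT}.
\item Gaillard, P. and Wintenberger, O. (2018). Efficient online algorithms for fast-rate regret bounds under sparsity. arXiv:1805.09174.
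\item Gao, F. and Wang, T. (2022). Sparse change detection in high-dimensional linear regression. arXiv:2208.06326.
\item Gerchinovitz, S. (2013). Sparsity regret bounds for individual sequences in online linear regression. {\it JMLR}, 14.
\item Herbster, M. and Warmuth, M. K. (1998). Tracking the best expert. {\it Machine Learning}, 32.
\item Koolen, W. M. and van Erven, T. (2015). Second-order quantile methods for experts and combinatorial games. {\it COLT}.
\item Koop, G. and Korobilis, D. (2012). Forecasting inflation using dynamic model averaging. {\it International Economic Review}, 53.
\item Koop, G. and Korobilis, D. (2023). Bayesian dynamic variable selection in high dimensions. {\it International Economic Review}, 64.
\item Mendelson, S. (2015). Learning without concentration. {\it Journal of the ACM}, 62.
\item Pesaran, M. H. and Timmermann, A. (2007). Selection of estimation window in the presence of breaks. {\it Journal of Econometrics}, 137.
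\item Raftery, A. E., K\'arn\'y, M. and Ettler, P. (2010). Online prediction under model uncertainty via dynamic model averaging. {\it Technometrics}, 52.
\item Rinaldo, A., Wang, D., Wen, Q., Willett, R. and Yu, Y. (2021). Localizing changes in high-dimensional regression models. arXiv:2010.10410.
\item Uematsu, Y. and Tanaka, S. (2017). Macroeconomic forecasting and variable selection with a very large number of predictors: a penalized regression approach. arXiv:1508.04217.
\item van Erven, T., Koolen, W. M. and van der Hoeven, D. (2021). MetaGrad: adaptation using multiple learning rates in online learning. {\it JMLR}, 22.
\item Xu, H., Wang, D., Zhao, Z. and Yu, Y. (2024). Change-point inference in high-dimensional regression models under temporal dependence. {\it Annals of Statistics}, 52.
\item Zhang, Y.-J., Zhao, P. and Sugiyama, M. (2025). Non-stationary online learning for curved losses: improved dynamic regret via mixability. arXiv:2506.10616.
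\item Zhang, Z., Cutkosky, A. and Paschalidis, I. C. (2023). Unconstrained dynamic regret via sparse coding. arXiv:2301.13349.
\end{list}}

\end{document}
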